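\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newcommand{\prob}[1]{\mathrm{Pr}\left[#1\right]}
\newcommand{\tr}[1]{\mathrm{tr}\left(#1\right)}
\newcommand{\sat}{\mathrm{sat}}

\begin{document}
\title{Stochastic predictive control for Lipschitz systems:\\
A short proof of closed-loop guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of K\"ohler and Zeilinger on nonlinear stochastic model predictive control with unbounded noise.
The theorem concerns Lipschitz dynamics, quadratic costs, compact input sets, and noise with bounded covariance.
Given probabilistic reachable sets, an invariant terminal set, a global terminal cost, and initial feasibility, it guarantees recursive feasibility, chance constraint satisfaction, and a bound on the expected average cost.
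We keep these hypotheses and conclusions and simplify the main part of the proof, the cost bound.
It follows from a single observation: the square root of the cost of the shifted input sequence is a Lipschitz function.
The resulting bound is of the order of the noise standard deviation for small noise, and a scalar example shows that this order cannot be improved under the same hypotheses.
\end{abstract}

\section{Introduction}
Model predictive control (MPC) handles constraints by repeatedly solving a finite-horizon optimal control problem~\cite{mayne2000}.
If the noise is unbounded, state constraints can in general only be met with some probability, which leads to stochastic MPC (SMPC).
K\"ohler and Zeilinger~\cite{KZ} introduced a tractable SMPC scheme for nonlinear systems with such noise, and their main result~\cite[Thm.~2]{KZ} establishes its closed-loop guarantees.
In this paper, we prove that result by a shorter argument.

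\subsection{Related work}
Two lines of research are relevant.

\textit{Closed-loop analysis with indirect feedback:}
Hewing, Wabersich, and Zeilinger~\cite{hewing2020} proposed to constrain a nominal state and to let the measurement enter through the objective alone.
For linear systems, this gives recursive feasibility, chance constraint satisfaction, and an average cost bound; see~\cite{ao2025,schiessl2026} for recent linear extensions.
In the nonlinear scheme of~\cite{KZ}, the first two properties follow quickly.
The difficulty is the cost bound, because the measured state is unbounded and the optimal cost also depends on the nominal state.
The proof in~\cite{KZ}, which is the only one known to us, has three steps.
It derives a decrease inequality with a free weight, bounds the optimal cost through an auxiliary trajectory, and tunes the weight to the noise covariance.

\textit{Square roots of quadratic costs:}
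Taking the square root of an MPC cost is a known device.
Lipschitz continuity of the square root of the value function is proved for input-constrained linear MPC in~\cite[Lemma~3]{liao2020}, assumed for nonlinear MPC in~\cite{zanelli2021}, and proved near the origin for nonlinear MPC in~\cite[Lemma~6]{schiller2026}.
A related global estimate for the value function appears in~\cite[Prop.~2]{moldenhauer2026}.
These analyses use a value function that is bounded by a multiple of $\|x\|^2$.
No such bound holds in the present setting (Sec.~\ref{sec:example}).
We borrow the square root and apply it to the cost of the candidate solution, regarded as a function of state, inputs, and noise jointly.

\subsection{Contribution}
Under the hypotheses of~\cite[Thm.~2]{KZ}, namely Assumptions~\ref{asm:noise}--\ref{asm:terminal} below and initial feasibility, we give a self-contained proof (Thm.~\ref{thm:main}) of:
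\begin{enumerate}[label=P\arabic*)]
\item feasibility at all times;
\item closed-loop satisfaction of the chance constraints;
\item a bound on the asymptotic expected average cost that vanishes with the noise covariance.
\end{enumerate}
The arguments for P1) and P2) are those of~\cite{KZ}, and the shifted candidate and the telescoping sum are classical~\cite{mayne2000}.
Our contribution is the proof of P3), where one Lipschitz function and one chain of inequalities replace the three steps above.
As a complement, we show that the resulting small-noise order is optimal under these hypotheses (Prop.~\ref{prop:sharp}).

\subsubsection*{Outline}
Section~\ref{sec:setup} states the problem, and Section~\ref{sec:main} contains the scheme, the theorem, and its entire proof.
A comparison with the original proof (Sec.~\ref{sec:discussion}), the example (Sec.~\ref{sec:example}), and a conclusion (Sec.~\ref{sec:conclusion}) follow.

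\subsubsection*{Notation}
We write $\mathbb{I}_{[a,b]}$ and $\mathbb{I}_{\geq a}$ for integer ranges, $\|x\|$ for the Euclidean norm, $\|x\|_Q=\|Q^{1/2}x\|$ for $Q\succ0$, and $\oplus$ for the Minkowski sum.
The class $\mathcal{K}_\infty$ consists of the increasing bijections of $[0,\infty)$.
Numbered items in cited papers refer to their arXiv versions.

\section{Problem formulation}
\label{sec:setup}
The setting is that of~\cite{KZ}.
The plant and its nominal copy are driven by the same input:
\begin{subequations}
\label{eq:sys}
\begin{align}
x(k+1)&=f(x(k),u(k),w(k)), & x(0)&=x_0,\\
z(k+1)&=f(z(k),u(k),0), & z(0)&=x_0.
\end{align}
\end{subequations}
Here $x(k)\in\mathbb{R}^n$ is measured, $x_0$ is deterministic, $w(k)\in\mathbb{R}^q$ is the noise, and $u(k)$ lies in a compact set $\mathbb{U}\subseteq\mathbb{R}^m$.
For a closed set $\mathbb{X}\subseteq\mathbb{R}^n$ and $p\in(0,1)$, the controller has to achieve
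\begin{align}
\label{eq:chance}
\prob{x(k)\in\mathbb{X}}\geq p\quad\forall k\in\mathbb{I}_{\geq0}.
\end{align}
Its objective is built from a stage cost $\ell$ and a terminal cost $V_{\mathrm{f}}$.

\begin{assumption}[Noise]
\label{asm:noise}
The vectors $w(k)$, $k\in\mathbb{I}_{\geq0}$, are independent, with $\mathbb{E}[w(k)]=0$ and $\mathbb{E}[w(k)w(k)^\top]\preceq\Sigma_{\mathrm{w}}$ for some $\Sigma_{\mathrm{w}}\succ0$.
\end{assumption}

\begin{assumption}[Regularity]
\label{asm:regular}
The map $f$ is Lipschitz on $\mathbb{R}^n\times\mathbb{U}\times\mathbb{R}^q$.
There are $Q,R,P\succ0$ with $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ and $V_{\mathrm{f}}(x)=\|x\|_P^2$.
Moreover, $0\in\mathbb{U}$, $f(0,0,0)=0$, and $0$ is an interior point of $\mathbb{X}$.
\end{assumption}

The chance constraints are handled by probabilistic reachable sets (PRS), which are given data in~\cite[Thm.~2]{KZ} and here.

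\begin{assumption}[PRS]
\label{asm:PRS}
There are closed sets $\mathcal{R}_k=\mathcal{R}_k(x_0,u(0),\dots,u(k-1))$ such that $\prob{x(k)\in\mathcal{R}_k}\geq p$ for all $k\in\mathbb{I}_{\geq0}$, under every causal policy $u(k)=\pi_k(w(0),\dots,w(k-1))\in\mathbb{U}$.
\end{assumption}

\begin{assumption}[Outer bound on the PRS]
\label{asm:outer}
There are compact sets $\mathbb{D}_k$ such that $\mathcal{R}_k\subseteq\{z(k)\}\oplus\mathbb{D}_k$ for all $k\in\mathbb{I}_{\geq0}$, all initial states, and all inputs in $\mathbb{U}$.
\end{assumption}

\section{SMPC scheme and closed-loop guarantees}
\label{sec:main}
We first recall the scheme~\cite[(10)]{KZ} in condensed form.
Fix a horizon $N\in\mathbb{I}_{\geq1}$.
For $v=(v_0,\dots,v_{N-1})\in\mathbb{U}^N$, the noise-free prediction from $x$ and its cost are
\begin{align*}
\phi_0(x,v)&=x,\qquad \phi_{i+1}(x,v)=f(\phi_i(x,v),v_i,0),\\
\mathcal{J}_N(x,v)&=\sum_{i=0}^{N-1}\ell(\phi_i(x,v),v_i)+V_{\mathrm{f}}(\phi_N(x,v)).
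\end{align*}
Let $\bar{\mathbb{X}}_k$ be tightened sets with $\bar{\mathbb{X}}_k\oplus\mathbb{D}_k\subseteq\mathbb{X}$, and let $\mathbb{X}_{\mathrm{f}}\subseteq\mathbb{X}$ be closed.
The problem solved at time $k$ is
\begin{subequations}
\label{eq:MPC}
\begin{align}
\mathcal{J}_N^\star(k)=\min_{v\in\mathbb{U}^N}~&\mathcal{J}_N(x(k),v)\\
\label{eq:MPC_state}
\text{s.t. }&\phi_i(z(k),v)\in\bar{\mathbb{X}}_{k+i},~i\in\mathbb{I}_{[0,N-1]},\\
\label{eq:MPC_terminal}
&\phi_N(z(k),v)\in\mathbb{X}_{\mathrm{f}}.
\end{align}
\end{subequations}
The first entry of a minimizer\footnote{As in~\cite{KZ}, the closed loop is understood to be well defined. A feasible problem attains its minimum, which is automatic by compactness for closed sets $\bar{\mathbb{X}}_k$, and ties are broken by a measurable function of $(k,x(k),z(k))$.} is applied as $u(k)$ in~\eqref{eq:sys}.

\begin{assumption}[Terminal ingredients]
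\label{asm:terminal}
For some $u_{\mathrm{f}}\in\mathbb{U}$:
\begin{enumerate}[label=\alph*)]
\item $f(x,u_{\mathrm{f}},0)\in\mathbb{X}_{\mathrm{f}}$ for all $x\in\mathbb{X}_{\mathrm{f}}$;
\item $\mathbb{X}_{\mathrm{f}}\subseteq\bar{\mathbb{X}}_k$ for all $k\in\mathbb{I}_{\geq0}$;
\item $\ell(x,u_{\mathrm{f}})+V_{\mathrm{f}}(f(x,u_{\mathrm{f}},0))\leq V_{\mathrm{f}}(x)$ for all $x\in\mathbb{R}^n$.
\end{enumerate}
\end{assumption}

The next statement is~\cite[Thm.~2]{KZ}, with the dependence of $\sigma$ on the data made explicit.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{asm:noise}--\ref{asm:terminal}, feasibility of Problem~\eqref{eq:MPC} at $k=0$ implies its feasibility at all times, and the closed loop satisfies~\eqref{eq:chance} and
\begin{align}
\label{eq:average}
\limsup_{T\to\infty}\mathbb{E}\left[\frac1T\sum_{k=0}^{T-1}\ell(x(k),u(k))\right]\leq\sigma(\tr{\Sigma_{\mathrm{w}}}),
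\end{align}
where $\sigma\in\mathcal{K}_\infty$ depends only on $f,\mathbb{U},u_{\mathrm{f}},N,Q,R,P$.
\end{theorem}

\begin{proof}
For $v\in\mathbb{U}^N$, let $v^+=(v_1,\dots,v_{N-1},u_{\mathrm{f}})$.
For any $y\in\mathbb{R}^n$, the prediction from $f(y,v_0,0)$ under $v^+$ is
\begin{align}
\label{eq:shift}
\phi_1(y,v),~\dots,~\phi_N(y,v),~f(\phi_N(y,v),u_{\mathrm{f}},0).
\end{align}

\noindent\textbf{Recursive feasibility:}
Let $v$ be the minimizer at time $k$ and take $y=z(k)$, so that~\eqref{eq:shift} starts at $z(k+1)$.
Its first $N-1$ entries lie in $\bar{\mathbb{X}}_{k+1},\dots,\bar{\mathbb{X}}_{k+N-1}$ by~\eqref{eq:MPC_state}.
Its last two entries lie in $\mathbb{X}_{\mathrm{f}}\subseteq\bar{\mathbb{X}}_{k+N}$ by~\eqref{eq:MPC_terminal} and Assumption~\ref{asm:terminal}a)--b).
Hence $v^+$ is feasible at time $k+1$, for every $w(k)$.

\noindent\textbf{Chance constraints:}
Constraint~\eqref{eq:MPC_state} with $i=0$ gives $z(k)\in\bar{\mathbb{X}}_k$, so $\mathcal{R}_k\subseteq\bar{\mathbb{X}}_k\oplus\mathbb{D}_k\subseteq\mathbb{X}$ by Assumption~\ref{asm:outer}.
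Since the controller is causal, Assumption~\ref{asm:PRS} gives~\eqref{eq:chance}.

\noindent\textbf{Cost bound:}
On $\mathbb{R}^n\times\mathbb{U}^N\times\mathbb{R}^q$, define
\begin{align*}
g(x,v,w)=\sqrt{\mathcal{J}_N(f(x,v_0,w),v^+)}.
\end{align*}
By~\eqref{eq:shift} with $y=x$ and Assumption~\ref{asm:terminal}c) at $\phi_N(x,v)$,
\begin{align}
\label{eq:decrease}
g(x,v,0)^2\leq\mathcal{J}_N(x,v)-\ell(x,v_0).
\end{align}
The function $\sqrt{\mathcal{J}_N}$ is the Euclidean norm of the vector with blocks $Q^{1/2}\phi_i$, $R^{1/2}v_i$, $i\in\mathbb{I}_{[0,N-1]}$, and $P^{1/2}\phi_N$.
Thus $g$ is a finite composition of Lipschitz maps and is itself Lipschitz.
Since $g(0,\cdot,0)$ is bounded on the compact set $\mathbb{U}^N$ and $Q\succ0$, there is $c>0$ such that, for all $(x,v,w)$,
\begin{equation}
\label{eq:Lipschitz}
\begin{aligned}
g(x,v,w)&\leq g(x,v,0)+c\|w\|,\\
g(x,v,0)&\leq c\,(1+\|x\|_Q).
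\end{aligned}
\end{equation}
Put $\sigma(s)=4c^2\sqrt{s}+(2c^2+4c^4)s$, a concave $\mathcal{K}_\infty$ function.

Now let $x=x(k)$, $w=w(k)$, and let $v$ be the minimizer at time $k$.
Since $v^+$ is feasible at time $k+1$,
\begin{align}
\mathcal{J}_N^\star(k+1)&\leq g(x,v,w)^2\nonumber\\
&\leq g(x,v,0)^2+2c^2(1+\|x\|_Q)\|w\|+c^2\|w\|^2\nonumber\\
\label{eq:step}
&\leq\mathcal{J}_N^\star(k)-\tfrac12\ell(x,v_0)+\tfrac12\sigma(\|w\|^2).
\end{align}
The second line follows from~\eqref{eq:Lipschitz}.
The third follows from~\eqref{eq:decrease} and $2c^2\|x\|_Q\|w\|\leq\frac12\|x\|_Q^2+2c^4\|w\|^2$, as $\|x\|_Q^2\leq\ell(x,v_0)$.
Summing~\eqref{eq:step} and using $\mathcal{J}_N^\star(T)\geq0$ gives
\begin{align}
\label{eq:pathwise}
\sum_{k=0}^{T-1}\ell(x(k),u(k))\leq2\mathcal{J}_N^\star(0)+\sum_{k=0}^{T-1}\sigma(\|w(k)\|^2).
\end{align}
Here $\mathcal{J}_N^\star(0)$ is a finite constant, and Jensen's inequality with Assumption~\ref{asm:noise} gives $\mathbb{E}[\sigma(\|w(k)\|^2)]\leq\sigma(\tr{\Sigma_{\mathrm{w}}})$.
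Taking expectations, dividing by $T$, and letting $T\to\infty$ proves~\eqref{eq:average}.
\end{proof}

\section{Discussion}
\label{sec:discussion}
\subsection{Comparison with the original proof}
The proof in~\cite{KZ} perturbs each predicted cost term by the inequality $\|a+b\|^2\leq(1+\epsilon)\|a\|^2+(1+1/\epsilon)\|b\|^2$.
This leaves a term $\epsilon\mathcal{J}_N^\star(k)$, which is present even if $w(k)=0$, and most of the remaining work serves to control it.
In the second line of~\eqref{eq:step}, every error term already carries a factor $\|w\|$.
The three steps of the original proof change as follows.

\subsubsection*{Stagewise estimates}
Step~(i) propagates the noise along the horizon and estimates the stage costs and the terminal cost separately~\cite[(12)--(13)]{KZ}.
Here the whole cost is one squared norm, so it suffices that compositions of Lipschitz maps are Lipschitz.

\subsubsection*{Auxiliary trajectory}
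Step~(ii) introduces a second, generally infeasible, input sequence.
It bounds the cost of this sequence by iterating the terminal inequality, and transfers the bound to the optimizer by a second error propagation~\cite[(14)--(15)]{KZ}.
This construction is no longer needed.
The second inequality in~\eqref{eq:Lipschitz} takes its place and comes from the same Lipschitz property as the first.

\subsubsection*{Tuning of the weight}
Step~(iii) chooses $\epsilon$ as the minimum of $\sqrt{\tr{\Sigma_{\mathrm{w}}}}$ and a threshold from Step~(ii), and then iterates conditional expectations~\cite[(16)--(17) ff.]{KZ}.
Here there is no parameter to tune.
The covariance enters only at the end, through a single expectation of~\eqref{eq:pathwise}.

\subsection{By-products of the proof}
Inequality~\eqref{eq:pathwise} holds for every noise sequence.
Thus the cost bound~\eqref{eq:average} uses only $\mathbb{E}[\|w(k)\|^2]\leq\tr{\Sigma_{\mathrm{w}}}$ from Assumption~\ref{asm:noise}.
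If the noise in Theorem~\ref{thm:main} is also identically distributed, the strong law of large numbers applied to~\eqref{eq:pathwise} shows that~\eqref{eq:average} holds almost surely with the expectation removed.

Optimality enters only in the first line of~\eqref{eq:step}.
As is usual in suboptimal MPC~\cite{scokaert1999}, the theorem therefore extends to any causal, measurable choice of feasible sequences that, for $k\geq1$, cost no more than the shifted previous choice.

\section{Analytical example}
\label{sec:example}
For small $s$, both our function $\sigma(s)$ and the one in~\cite{KZ} are of order $\sqrt{s}$, whereas the bound for linear systems in~\cite{hewing2020} is linear in the covariance.
The following example, which is not needed for Theorem~\ref{thm:main}, shows that the square root is necessary in general.

\subsection{Setup}
Let $n=m=q=1$, $\mathbb{U}=\{-1\}\cup[0,1]$, and $\sat(x)=\min\{\max\{x,0\},1\}$.
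Take $f(x,u,w)=x/2-d(x,u)+w$ with
\begin{align*}
d(x,u)=\begin{cases}
\frac14\min\{u^2,\sat(x)\}, & u\in[0,1],\\
2+\sat(x), & u=-1.
\end{cases}
\end{align*}
Let $(Q,R,P)=(3,1,4)$, $N=2$, $x_0=1$, $\mathbb{X}=\bar{\mathbb{X}}_k=\mathbb{R}$, $\mathbb{X}_{\mathrm{f}}=(-\infty,0]$, and $u_{\mathrm{f}}=0$.
The $w(k)$ are independent and uniform on $\{-\delta,\delta\}$ with $\delta\in(0,\frac12)$, so $\Sigma_{\mathrm{w}}=\delta^2$.
The controller does not depend on $\delta$.

\subsection{Lower bound on the cost}
\begin{proposition}
\label{prop:sharp}
This example satisfies the hypotheses of Theorem~\ref{thm:main}.
If $\sigma\in\mathcal{K}_\infty$ satisfies~\eqref{eq:average} in this example for every $\delta\in(0,\frac12)$, then $\sigma(s)\geq\sqrt{s}/4$ for all $s\in[0,\frac14]$.
\end{proposition}

\begin{proof}
\textbf{Hypotheses:}
The function $d$ is bounded and is Lipschitz on each of the two components of $\mathbb{R}\times\mathbb{U}$.
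These are at distance one, so $f$ is Lipschitz.
Assumption~\ref{asm:terminal} follows from $f(x,0,0)=x/2$.
For any inputs, the error $e=x-z$ satisfies $|e(k+1)|\leq|e(k)|/2+1+\delta$, and hence $|e(k)|\leq3$.
Assumptions~\ref{asm:PRS}--\ref{asm:outer} thus hold with $\mathbb{D}_k=[-3,3]$ and $\mathcal{R}_k=\{z(k)\}\oplus\mathbb{D}_k$.

Without noise, inputs in $[0,1]$ map $(0,1]$ into itself, the input $-1$ maps it to negative states, and negative states remain negative.
For $z\in(0,1]$, a pair $v$ is therefore feasible if and only if one of its entries is $-1$.
In particular, the problem is feasible at $k=0$.
The remaining hypotheses are immediate.

\noindent\textbf{Minimizer:}
Let $z\in(0,1]$ and $0<|x|\leq1$.
For $y\leq1$ we have $f(y,-1,0)=-2-|y|/2$, and so
\begin{align}
\label{eq:jump}
\ell(y,-1)+V_{\mathrm{f}}(f(y,-1,0))=4y^2+8|y|+17.
\end{align}
For $y<0$ and $u\in[0,1]$, the corresponding sum is $4y^2+u^2$.
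Hence the last step from any $y<0$ costs at least $V_{\mathrm{f}}(y)$, and every pair with $v_0=-1$ costs at least $4x^2+8|x|+17$.

For $v=(u,-1)$ with $u\in[0,1]$, put $t=\min\{u^2,\sat(x)\}$.
Then $|\phi_1(x,v)|=|x|/2-t/4$, and~\eqref{eq:jump} gives
\begin{align*}
\mathcal{J}_2(x,v)=4x^2+4|x|+17+u^2-(2+|x|)t+t^2/4.
\end{align*}
Already at $u=0$, this is less than the cost of any pair with $v_0=-1$.
As a function of $u^2$, it strictly decreases up to $\sat(x)$ and strictly increases afterwards.
The unique minimizer is thus $(\sqrt{\sat(x)},-1)$.

\noindent\textbf{Closed loop:}
Let $\delta$ be irrational.
With this minimizer,
\begin{align*}
x(k+1)=w(k)+\begin{cases}x(k)/4,&x(k)>0,\\ x(k)/2,&x(k)<0.\end{cases}
\end{align*}
By induction, $z(k)\in(0,1]$, $x(k)\in(-2\delta,1]$, and $x(k)=a_k+b_k\delta$ with rational $a_k>0$ and rational $b_k$.
In particular $x(k)\neq0$, so the formula for the minimizer applies at every step.

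For $k\geq2$, the event $w(k-2)=w(k-1)=\delta$ has probability $\frac14$.
On this event $x(k-1)>0$, and so $u(k)^2=x(k)>\delta$.
Therefore $\mathbb{E}[\ell(x(k),u(k))]\geq\delta/4$, which forces $\sigma(\delta^2)\geq\delta/4$.
Continuity of $\sigma$ extends this to all $\delta\in[0,\frac12]$.
\end{proof}

The controller postpones the expensive input $-1$ forever.
Its optimal cost is at least $17$ however small $|x(k)|$ is, which rules out a bound by a multiple of $|x(k)|^2$.
The example has nonsmooth dynamics, a disconnected input set, and the origin on the boundary of $\mathbb{X}_{\mathrm{f}}$.
It does not exclude a better order under additional assumptions.

\section{Conclusion}
\label{sec:conclusion}
We proved the closed-loop guarantees of~\cite[Thm.~2]{KZ} under their original hypotheses.
The cost bound reduces to the nominal decrease inequality and the Lipschitz continuity of the square root of the candidate cost, and its small-noise order is optimal under these hypotheses.
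A natural next question is which additional conditions give a bound that is linear in the covariance.

\end{document}
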